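# On the Largest Codes with a Matched Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sets of integer vectors on which a bilinear function is compatible with a metric. The result is applied to the largest size $M_n$ of a code of length $n$ whose words some metric ranks by likelihood, whatever word is received. Channels are memoryless, with positive transition probabilities and a common input and output alphabet of size $q\ge3$. Words in two letters always give $M_n\ge 2^n$. We prove that $M_n=2^{n+o(n)}$ for almost every channel, however large $q$ is, and for every non-reversible ternary channel. Every non-reversible channel satisfies $M_n\le(q-1)^{n+o(n)}$, and this bound is attained for each $q$.

## I. Introduction

Firer and Walker [1] study channels that have a *matched metric*, that is, a metric $d$ with
$$\Pr(x|y)>\Pr(x|z)\iff d(x,y)<d(x,z),$$
where $\Pr(x|y)$ is the probability of output $x$ on input $y$. The problem goes back to Massey, and Séguin [5] treated additive metrics. Poplawski [2] gave a criterion for a partial function to be compatible with a metric. From it he obtained the forward implication for the binary asymmetric channel at every length. Qureshi [3] obtained the equivalence for that channel, and D'Oliveira and Firer [4] gave an algorithm that decides the question for a given channel. Already on three letters a matched metric may fail to exist [1, Example 2.3].

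These results concern the whole space of words. The criterion of [2] also allows a restricted domain, although [2] does not use this freedom for channels. It suggests a question: if the whole space has no matched metric, how many input words can be kept so that one exists? The argument of [2] shows that the $2^n$ words in any two letters can be kept. We know of no earlier work on upper bounds. We show that for almost every channel no larger exponential rate is possible.

Section II proves a general theorem on bilinear functions. Section III defines the channel problem and relates it to that theorem. Section IV gives the answer for almost every channel, together with an upper bound valid for all positive channels. For positive channels, that bound determines the rate whenever $q\le4$, and for almost every additive noise channel on $\mathbb Z_q$. The results we quote are stated in the appendices.

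## II. Compatible sets of vectors

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Fix $\kappa\ge1$. In this section $C$ denotes constants depending only on $\kappa$.

Let $n\ge2$ and $N\le\kappa n$. Let $A\subset\mathbb Z^N$ be nonempty, with $|x|^2\le n$ for all $x\in A$. Let $F$ be a real $N\times N$ matrix with $\|F\|\le\kappa$, and put
$$f(x,y)=x^TFy,\qquad J=F-F^T.$$
A triple $(x_1,x_2,x_3)$ is *cyclic* if the three numbers
$$D_i=f(x_i,x_{i+1})-f(x_i,x_{i-1}),\qquad i\in\mathbb Z_3,$$
are positive. Its members are then distinct. Suppose a metric satisfies $f(x,y)>f(x,z)\Rightarrow d(x,y)<d(x,z)$ for distinct $x,y,z\in A$. Then $A$ has no cyclic triple, since one would give
$$d(x_1,x_2)<d(x_1,x_3)<d(x_2,x_3)<d(x_1,x_2).$$

We say that a matrix $P$ *vanishes on* a set $B$ if $(x-x')^TP(y-y')=0$ for all $x,x',y,y'\in B$.

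**Theorem 1.** *Suppose $A$ has no cyclic triple. Let $P_1,\dots,P_k$ be antisymmetric integer $N\times N$ matrices, let $t_1,\dots,t_k$ be real, and put*
$$s=\sum_{j=1}^k\Big(|t_j|\,n^{35/36}+\|P_j-t_jJ\|\,n\Big).$$
*Then all the $P_j$ vanish on some $B\subset A$ with*
$$\log|B|\ge\log|A|-C\big(n^{44/45}+s\log^2n\big).$$

We first find a measure of large entropy on $A$ under which $J$ is small. We then use integrality to pass from smallness to exact vanishing.

For a probability measure $\nu$ on $A$, let $m_\nu$, $\Sigma_\nu$ and $H(\nu)$ be its mean, covariance matrix and entropy. Note that $|m_\nu|^2\le n$ and $\operatorname{tr}\Sigma_\nu\le n$. Relative entropy is written $\mathrm{KL}$.

**Lemma 1.** *Let $\Psi$ be smooth on the closed simplex of probability measures on $A$, and let $\mu$ maximize $H+\Psi$. Then $\mu$ has full support, and for every $\nu$,*
$$\Psi(\nu)-\Psi(\mu)-\Psi'(\mu)(\nu-\mu)\le \mathrm{KL}(\nu\|\mu).$$

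*Proof.* Entropy has infinite inward slope at the boundary, so $\mu$ is interior. Hence the derivative of $H+\Psi$ at $\mu$ vanishes along the simplex. Combine this with maximality and the identity $H(\nu)-H(\mu)-H'(\mu)(\nu-\mu)=-\mathrm{KL}(\nu\|\mu)$. ∎

**Lemma 2.** *If $A$ has no cyclic triple, there is a probability measure $\mu$ on $A$ whose entropy and covariance $\Sigma$ satisfy*
$$H(\mu)\ge\log|A|-2n^{44/45},\qquad \|\Sigma^{1/2}J\Sigma^{1/2}\|_F^2\le Cn^{17/18}.$$

*Proof.* Put
$$\eta=n^{1/45},\qquad w=n^{2/3},\qquad\lambda=n^{-1/9}.$$
Call $\nu$ *regular* if $|m_{\nu'}-m_\nu|^2\le2\eta\,\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$. For regular $\nu$, the Gibbs variational formula gives
$$\log\mathbb E_\nu e^{v\cdot(x-m_\nu)}=\max_{\nu'}\big[v\cdot(m_{\nu'}-m_\nu)-\mathrm{KL}(\nu'\|\nu)\big]\le\eta|v|^2/2 .$$
Consequently
$$\|\Sigma_\nu\|\le\eta,\qquad\|\Sigma_\nu\|_F\le\sqrt{\eta n},\qquad\|v\cdot(x-m_\nu)\|_{L^4}\le C\sqrt\eta\,|v|. \tag{1}$$

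Let $x,y$ be independent with regular laws, let $\xi=x-\mathbb Ex$ and $\zeta=y-\mathbb Ey$, and let $\|M\|\le2\kappa$. We have $x^TMy-\mathbb E[x^TMy]=\xi^TMy+(\mathbb Ex)^TM\zeta$. Applying (1), conditionally on $y$ where needed, we obtain
$$\|x^TMy-\mathbb E[x^TMy]\|_{L^4}+\|\xi^TM\zeta\|_{L^4}\le C\sqrt{\eta n}. \tag{2}$$

*Step 1: the choice of $\mu$.* Let $\mu$ maximize $H+\Psi$, where
$$\Psi(\nu)=\eta^{-1}\big(|m_\nu|^2-\log\det(I+\Sigma_\nu)\big).$$
Since $|\Psi|\le n/\eta$, comparison with the uniform measure gives the entropy bound.

Write $\Sigma=\Sigma_\mu$, $G=(I+\Sigma)^{-1}$ and $\Delta=m_\nu-m_\mu$. The derivative of the covariance at $\mu$ in the direction $\nu-\mu$ is $\Sigma_\nu+\Delta\Delta^T-\Sigma$. Let $z_1,\dots,z_N>-1$ be the eigenvalues of $G^{1/2}(\Sigma_\nu-\Sigma)G^{1/2}$. Lemma 1 then reads
$$|\Delta|^2+\Delta^TG\Delta+\sum_l\big(z_l-\log(1+z_l)\big)\le\eta\,\mathrm{KL}(\nu\|\mu). \tag{3}$$
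All terms on the left are nonnegative, so $\mu$ is regular.

If $\nu$ is also regular, then $z_l\le\eta$, and therefore $z_l-\log(1+z_l)\ge z_l^2/(2+2\eta)$. Since $\|G^{-1}\|\le1+\eta$, we get
$$\|\Sigma_\nu-\Sigma\|_F\le C\eta^2\sqrt{\mathrm{KL}(\nu\|\mu)}\qquad\text{for regular }\nu. \tag{4}$$

*Step 2: three measures close to $\mu$.* For $D\in\mathbb R^3$ put
$$\varphi(D)=-w\log\sum_ie^{-D_i/w}.$$
Then $\min_iD_i-w\log3\le\varphi(D)\le\min_iD_i$. The gradient of $\varphi$ is a probability vector, and its Hessian has norm at most $1/w$. Because $A$ has no cyclic triple, $\varphi(D)\le0$ for every triple in $A$.

For independent $x_i\sim\nu_i$, consider
$$\mathcal G(\nu_1,\nu_2,\nu_3)=\frac1\lambda\,\mathbb E\varphi(D)-\sum_i\Big(\mathrm{KL}(\nu_i\|\mu)-\frac{|m_{\nu_i}-m_\mu|^2}{2\eta}\Big).$$
Let $(\nu_1,\nu_2,\nu_3)$ be a maximizer, with covariances $\Sigma_i$. As a function of one argument $\nu$, the functional $\mathcal G$ equals $H(\nu)+|m_\nu|^2/(2\eta)$ plus an affine function. By Lemma 1, each $\nu_i$ is regular.

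At $(\mu,\mu,\mu)$ each $D_i$ has mean zero. By (2) and $\sqrt{\eta n}\le w$, we have $\mathcal G(\mu,\mu,\mu)\ge-Cw/\lambda$. On the other hand, (3) and $\varphi\le0$ give $\mathcal G\le-\frac12\sum_i\mathrm{KL}(\nu_i\|\mu)$. Thus $\mathrm{KL}(\nu_i\|\mu)\le Cw/\lambda$, and by (4),
$$\|\Sigma_i-\Sigma\|_F\le C\eta^2\sqrt{w/\lambda}. \tag{5}$$

*Step 3: the second variation.* From now on expectations are taken at the maximizer. Let $g(x_i)$ and $h(x_{i+1})$ have mean zero. Replace $\nu_i$ by $(1+tg)\nu_i$ and $\nu_{i+1}$ by $(1+th)\nu_{i+1}$. The second derivative of $\mathcal G$ at $t=0$ is at most zero. The two relative entropies have second derivatives $\mathbb Eg^2$ and $\mathbb Eh^2$, and the squared norms are convex in $t$. Hence
$$2\,\mathbb E[\varphi(D)gh]\le\lambda\,(\mathbb Eg^2+\mathbb Eh^2).$$
Put $\xi_i=x_i-\mathbb Ex_i$. Take for $g$ and $h$ the $l$-th coordinates of $\xi_i$ and $J\xi_{i+1}$, and sum over $l$ and $i$. This gives
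$$\mathbb E[\varphi(D)\,Y]\le C\lambda n,\qquad\text{where } Y=\sum_i\xi_i^TJ\xi_{i+1}. \tag{6}$$

*Step 4: linearization.* Expand $\varphi$ to first order at $\mathbb ED$, and let $\theta$ be its gradient there. The remainder is at most $|D-\mathbb ED|^2/(2w)$ in absolute value. Since $\mathbb EY=0$, inequalities (2), (6) and Cauchy–Schwarz give
$$\sum_i\theta_i\,\mathbb E[D_iY]\le C\lambda n+C(\eta n)^{3/2}/w. \tag{7}$$
By independence and $J^T=-J$,
$$\mathbb E[D_iY]=\operatorname{tr}\big(F^T\Sigma_iJ(\Sigma_{i+1}+\Sigma_{i-1})\big).$$
By (1) and (5), replacing the three covariances by $\Sigma$ changes this by at most $C\sqrt{\eta n}\,\eta^2\sqrt{w/\lambda}$. Since $\Sigma J\Sigma$ is antisymmetric, the value after the replacement is
$$2\operatorname{tr}(F^T\Sigma J\Sigma)=\operatorname{tr}(J^T\Sigma J\Sigma)=\|\Sigma^{1/2}J\Sigma^{1/2}\|_F^2 .$$
This does not depend on $i$, and $\theta$ is a probability vector. So (7) yields
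$$\|\Sigma^{1/2}J\Sigma^{1/2}\|_F^2\le C\Big(\lambda n+\frac{(\eta n)^{3/2}}w+\eta^{5/2}\sqrt{\frac{nw}\lambda}\Big)=C\big(n^{8/9}+n^{13/15}+n^{17/18}\big).\quad∎$$

**Lemma 3.** *Let $\mu$ be a probability measure on $A$ with covariance $\Sigma$. Let $P_1,\dots,P_k$ be antisymmetric integer matrices, and put $\sigma=\sum_j\|\Sigma^{1/2}P_j\Sigma^{1/2}\|_*$. Then all the $P_j$ vanish on some $B\subset A$ with*
$$\log|B|\ge H(\mu)-C(1+\sigma)\log^2n.$$

*Proof.* Put $T=(\Sigma+\epsilon I)^{1/2}$ and $S_j=TP_jT$, with $\epsilon>0$ so small that $\sum_j\|S_j\|_*\le\sigma+1$. Write $|S_j|=(S_j^TS_j)^{1/2}$. Give $\mathbb R^N$ the Euclidean norm $|v|_Q=(v^TQv)^{1/2}$, where
$$Q=T^{-1}\Big(N^{-1}I+2\sum_j|S_j|\Big)T^{-1}.$$
Each $S_j$ is normal, so $S_j=|S_j|^{1/2}U_j|S_j|^{1/2}$ with $\|U_j\|\le1$. Also $T^{-1}\Sigma T^{-1}\preceq I$. Hence, for all $u,v$ and for independent $x,x'\sim\mu$,
$$|u^TP_jv|\le\tfrac12|u|_Q|v|_Q,\qquad\mathbb E|x-x'|_Q^2\le6+4\sigma. \tag{8}$$

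Lattice determinants and orthogonality now refer to this norm. Sublattices may have any rank, and $\det\{0\}=1$. A quotient by a primitive sublattice is identified with an orthogonal projection, and its determinant is the ratio of the two determinants.

Only finitely many sublattices of $\mathbb Z^N$ have determinant at most $1$. Let $\Lambda$ be one of least determinant. It is primitive, since otherwise its saturation would have smaller determinant.

We claim that each form $u^TP_jv$ is zero on $\Lambda$. Let $\Lambda_0$ be its radical in $\Lambda$, which is primitive, and let $r$ be the rank of $\Lambda/\Lambda_0$. Projection along $\Lambda_0$ does not change the values of the form on $\Lambda$. On $\Lambda/\Lambda_0$ the form is integral and nondegenerate, so its determinant in a lattice basis is a nonzero integer. By (8) and the choice of $\Lambda$, the absolute value of that integer is at most
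$$2^{-r}(\det\Lambda/\det\Lambda_0)^2\le2^{-r}.$$
Thus $r=0$, as claimed. It follows that all the $P_j$ vanish on every coset of $\Lambda$.

Write $\bar x$ for the image of $x$ in $\mathbb Z^N/\Lambda$. Every sublattice of this quotient has determinant $\det\Lambda'/\det\Lambda\ge1$ for some $\Lambda'\supset\Lambda$. By the reverse Minkowski theorem (Theorem A), for some $\tau\le C\log^2n$,
$$\sum_{y\in\mathbb Z^N/\Lambda}e^{-\tau|y|_Q^2}\le\tfrac32 .$$
Independence, Gibbs' inequality and (8) now give
$$H(\bar x)\le H(\bar x-\bar x')\le\log\tfrac32+\tau\,\mathbb E|\bar x-\bar x'|_Q^2\le C(1+\sigma)\log^2n.$$
Let $B$ be a largest intersection of $A$ with a coset of $\Lambda$. Then $H(\mu)\le H(\bar x)+\log|B|$, which proves the lemma. ∎

*Proof of Theorem 1.* Take $\mu$ from Lemma 2. For each $j$,
$$\|\Sigma^{1/2}P_j\Sigma^{1/2}\|_*\le|t_j|\sqrt N\,\|\Sigma^{1/2}J\Sigma^{1/2}\|_F+\|P_j-t_jJ\|\operatorname{tr}\Sigma .$$
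So $\sigma\le Cs$, and Lemma 3 completes the proof. ∎

**Remark 1.** Giving up a little entropy to control a covariance matrix, as in Step 1, is a known idea; see Eldan [6] and the references there. A sublattice of least determinant comes from the canonical filtration of a lattice, which is also used in [7].

## III. Information-theoretic setting

Let $X=\{0,\dots,q-1\}$ with $q\ge3$. Throughout, the channel on $X$ is *positive*, meaning that all $\Pr(a|b)>0$, and it acts independently on the letters of a word. Constants may now depend on the channel.

**Definition 1.** A set $A\subset X^n$ is *metrizable* if there is a metric $d$ on $X^n$ such that
$$\Pr(x|y)>\Pr(x|z)\ \Rightarrow\ d(x,y)<d(x,z)$$
for all $x\in X^n$ and all $y,z\in A\setminus\{x\}$. The largest size of a metrizable set is $M_n$.

This is compatibility in the sense of [2], with domain $X^n\times A$ minus the diagonal. Suppose the channel is reasonable in the sense of [1], so that $\Pr(a|a)>\Pr(a|b)$ for $b\ne a$. Then the definition says that, for every code contained in $A$ and every received word, each nearest codeword is a most likely one. We do not need to assume reasonableness.

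**Definition 2.** A set $B\subset X^n$ is *balanced* if every cyclically indexed sequence $x_1,\dots,x_r$ in $B$ satisfies
$$\prod_i\Pr(x_i|x_{i+1})=\prod_i\Pr(x_i|x_{i-1}). \tag{9}$$
The largest size of a balanced set is $R_n$. The channel is *reversible* if $X$ is balanced.

Identity (9) is Kolmogorov's cycle condition. It is the identity that [2] proves for binary words.

To apply Section II, identify a letter $a$ with the unit vector $e_a\in\mathbb Z^q$. A word becomes a vector in $\mathbb Z^{qn}$ of squared length $n$. Let $F$ be block diagonal, with $n$ equal blocks whose $(a,b)$ entry is $\log\Pr(a|b)-\log\Pr(a|0)+\log\Pr(0|a)$. Then $f(x,y)-\log\Pr(x|y)$ depends only on $x$, so a metrizable set has no cyclic triple. The blocks of $J$ equal $\Gamma=(\gamma_{ab})$, where
$$\gamma_{ab}=\log\frac{\Pr(a|b)\Pr(b|0)\Pr(0|a)}{\Pr(b|a)\Pr(0|b)\Pr(a|0)} .$$
Row $0$ and column $0$ of $\Gamma$ are zero. So $\Gamma$ is determined by the vector
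$$\gamma=(\gamma_{ab})_{1\le a<b\le q-1}\in\mathbb R^K,\qquad K=\tbinom{q-1}2 .$$
For $p\in\mathbb Z^K$, let $P(p)$ be the integer matrix built from $p$ in the same way that $J$ is built from $\gamma$.

**Lemma 4.** *A nonempty set is balanced if and only if $J$ vanishes on it. Balanced sets are metrizable. Moreover, $R_{m+n}\ge R_mR_n$ and $M_n\ge R_n\ge2^n$.*

*Proof.* Fix $o\in B$. By antisymmetry, the logarithm of the ratio of the two sides of (9) is
$$\sum_ix_i^TJx_{i+1}=\sum_i(x_i-o)^TJ(x_{i+1}-o).$$
This is zero if $J$ vanishes on $B$. The converse follows from the sequences $(o,x,y)$ and bilinearity.

Let $B$ be balanced, and put $g(x,y)=f(x,y)-x^TJo$. Then $g(x,y)-g(y,x)=(x-o)^TJ(y-o)$, so $g$ is symmetric on $B\times B$. For $y\in B$ and $x\ne y$, set $d(x,y)=d(y,x)=1-\epsilon g(x,y)$. Give distance $1$ to all other pairs of distinct words. For small $\epsilon>0$ all nonzero distances lie in $[2/3,4/3]$, so $d$ is a metric. This last device is from [1]. The metric $d$ satisfies Definition 1.

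Finally, $J$ is block diagonal, so products of balanced sets are balanced. Two letters form a balanced set, because an antisymmetric form is zero on a line. ∎

The metric just constructed satisfies Definition 1 with equivalence in place of implication. Hence all our bounds on $M_n$ also hold for that stronger notion of matching.

A metrizable set need not be balanced. Start with a symmetric channel whose entries above the diagonal are distinct. Every sufficiently small perturbation has $M_1=q$, whereas almost every one has $R_1=2$.

**Definition 3.** The channel is *Diophantine* if there are $c,\omega>0$ such that $|k\cdot\gamma|\ge c|k|^{-\omega}$ for all $k\in\mathbb Z^K$ with $k\cdot\gamma\ne0$. It is *generic* if, in addition, the coordinates of $\gamma$ are linearly independent over $\mathbb Q$.

These conditions hold in the following cases.

1. Lebesgue almost every channel is generic. By the Borel–Cantelli lemma, almost every $\gamma$ satisfies $|k\cdot\gamma|\ge c|k|^{-K-1}$ for some $c>0$ and all integer $k\ne0$. Use the off-diagonal transition probabilities as coordinates, and fix all of them except the $\Pr(a|b)$ with $1\le a<b$. Then $\gamma_{ab}=\log\Pr(a|b)+\text{const}$, and Fubini's theorem applies.
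2. Every non-reversible ternary channel is generic, since $K=1$ and $\gamma\ne0$.
3. Every channel with algebraic transition probabilities is Diophantine, by Theorem C.

## IV. Two letters are almost always optimal

We first show that, for Diophantine channels, identity (9) accounts for every metrizable set up to a subexponential factor.

**Theorem 2.** *For a positive Diophantine channel there are $C,\varepsilon>0$ with the following property. Every $A\subset X^n$ without a cyclic triple contains a balanced set of size at least $|A|\exp(-Cn^{1-\varepsilon})$. In particular,*
$$\lim_{n\to\infty}M_n^{1/n}=\sup_nR_n^{1/n}.$$

*Proof.* We may assume $\gamma\ne0$ and $n\ge2$. Let $V$ be the smallest rational subspace of $\mathbb R^K$ containing $\gamma$. Put $r=\dim V$ and $\Lambda=V\cap\mathbb Z^K$.

The dual lattice $\Lambda^*\subset V$ consists of rational vectors with a common denominator. A nonzero $k\in\Lambda^*$ has $k\cdot\gamma\ne0$, since otherwise $V\cap k^\perp$ would be a smaller rational subspace containing $\gamma$. Hence $|k\cdot\gamma|\ge c'|k|^{-\omega}$ for a constant $c'>0$.

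For $0<\rho<1$ and $\tau>0$, consider the symmetric convex body
$$\{t\gamma+v:\ |t|\le\tau,\ v\in V,\ |v|\le\rho\}.$$
Its support function at $k\in V$ is $\tau|k\cdot\gamma|+\rho|k|$. Let $C_r$ be the constant in Theorem B, and take $\tau=C_r(C_r/\rho)^\omega/c'$. The support function is then at least $C_r$ at every nonzero $k\in\Lambda^*$: use its second term if $|k|\ge C_r/\rho$, and its first term otherwise. Theorem B gives integer vectors $p_1,\dots,p_r$ spanning $V$, and reals $t_j$, with
$$|t_j|\le C\rho^{-\omega},\qquad|p_j-t_j\gamma|\le\rho .$$

Take $\rho=n^{-\delta}$ with $\delta=1/(36(\omega+1))$, and apply Theorem 1 with $P_j=P(p_j)$. Here
$$s\le C\big(n^{\omega\delta+35/36}+n^{1-\delta}\big)=2Cn^{1-\delta}.$$
We obtain a set $B$ of the required size, for any $\varepsilon<\min(\delta,1/45)$. Since $J$ is a linear combination of the $P_j$, it vanishes on $B$, so $B$ is balanced. The formula for the limit follows from Lemma 4 and Fekete's lemma. ∎

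We can now answer the question of Section I.

**Theorem 3.** *For a positive generic channel, $R_n=2^n$ for all $n$, and for some $\varepsilon>0$,*
$$2^n\le M_n\le2^{\,n+O(n^{1-\varepsilon})}.$$
*This holds for almost every channel on any alphabet, and for every positive non-reversible ternary channel.*

*Proof.* By Lemma 4 and Theorem 2, it suffices to show that a balanced set $B$ has at most $2^n$ words.

Represent a word by the $(q-1)\times n$ zero-one matrix whose row $a$ marks the positions of the letter $a$, for $1\le a\le q-1$. If $U$ and $V$ are differences of words of $B$, Lemma 4 gives
$$\sum_{1\le a<b\le q-1}\gamma_{ab}\,(UV^T-VU^T)_{ab}=0.$$
The coefficients of the $\gamma_{ab}$ are integers, so linear independence forces
$$UV^T=VU^T. \tag{10}$$
By bilinearity, (10) holds on the real span of the differences.

Let $U_1,\dots,U_r$ be a basis of this span, orthonormal for the Frobenius inner product. The orthogonal projection $\Pi$ onto the span has entries $\Pi_{ak,bl}=\sum_i(U_i)_{ak}(U_i)_{bl}$, and $\|\Pi\|_F^2=r$. The symmetric $n\times n$ matrix $T=\sum_iU_i^TU_i$ has trace $r$. By (10) and Cauchy–Schwarz,
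$$\operatorname{tr}T^2=\sum_{i,j}\operatorname{tr}(U_iU_j^TU_jU_i^T)=\sum_{i,j}\operatorname{tr}(U_iU_j^TU_iU_j^T)=\sum_{a,b,k,l}\Pi_{ak,bl}\,\Pi_{bk,al}\le r.$$
Therefore $r^2=(\operatorname{tr}T)^2\le n\operatorname{tr}T^2\le nr$, so $r\le n$.

The points of an $r$-dimensional affine subspace are determined by some fixed $r$ of their coordinates. All coordinates of words are $0$ or $1$, so $|B|\le2^r\le2^n$. ∎

Thus, on a generic channel, no metric can rank by likelihood the words of a long code of fixed rate above one bit per letter. This is so even when the capacity is much larger than one bit.

The next bound needs no arithmetic assumption. For a $q\times q$ matrix $G$, let $\beta(G)$ be the maximum of $|L||L'|$ over all $L,L'\subset X$ such that
$$(e_a-e_b)^TG(e_{a'}-e_{b'})=0\qquad\text{for all }a,b\in L,\ a',b'\in L'. \tag{11}$$

**Theorem 4.** *For every positive channel,*
$$M_n\le\beta(\Gamma)^{n/2}\exp\big(O(n^{1-\varepsilon})\big),$$
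*where $\varepsilon>0$ depends only on $q$.*

*Proof.* Let $\rho=n^{-\delta}$ with $\delta=1/(36(K+1))$. By Dirichlet's approximation theorem, there are $p\in\mathbb Z^K$ and an integer $1\le t\le\lceil1/\rho\rceil^K$ such that every coordinate of $p-t\gamma$ has absolute value at most $\rho$.

Apply Theorem 1 to a largest metrizable set and the single matrix $P(p)$. Again $s\le Cn^{1-\delta}$. So $P(p)$ vanishes on a set $B$ with $|B|\ge M_n\exp(-Cn^{1-\varepsilon})$, where $\varepsilon=\delta/2$.

Let $G$ be the block of $P(p)$. Each entry of $G/t$ is within $\rho$ of the corresponding entry of $\Gamma$. For large $n$, each of the finitely many expressions in (11) that is nonzero for $\Gamma$ is therefore nonzero for $G$. Hence $\beta(G)\le\beta(\Gamma)$, and Lemma 5 in Appendix B gives $|B|\le\beta(\Gamma)^{n/2}$. ∎

**Corollary 1.** *The following hold for positive channels.*

1. *A non-reversible channel has $M_n\le(q-1)^{n+o(n)}$. For every $q\ge3$, some non-reversible channel attains this bound.*
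2. *If $q\le4$, then $M_n=R_1^{\,n+o(n)}$. That is, a largest balanced subalphabet gives the optimal rate.*
3. *Let $q\ge5$, and let $\Pr(a|b)=\pi(a-b)$ on $\mathbb Z_q$. For almost every noise distribution $\pi$ we have $M_n=q^{\,n/2+o(n)}$, although $R_1=2$.*

*Proof.* Regard $\Gamma$ as an antisymmetric form on the $(q-1)$-dimensional space $Z$ of vectors with coordinate sum zero. Its matrix in the basis $e_a-e_0$ is $(\gamma_{ab})_{a,b\ge1}$. For a non-reversible channel it has rank at least $2$.

(1) Condition (11) says that two subspaces of $Z$, of dimensions $|L|-1$ and $|L'|-1$, are orthogonal for this form. Their dimensions add up to at most $2(q-1)-\operatorname{rank}\Gamma\le2q-4$. So $|L|+|L'|\le2q-2$ and $\beta(\Gamma)\le(q-1)^2$.

For sharpness, take a positive symmetric channel. Increase $\Pr(1|2)$ slightly and decrease $\Pr(2|2)$ by the same amount. Then $\gamma_{12}\ne0$, while $X\setminus\{2\}$ is balanced.

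(2) We use the following observation. Suppose the form is the area form of $q$ points in a plane, one for each letter, with no three collinear. If $|L|\ge3$, the differences in $L$ span the plane, and (11) forces $|L'|\le1$. The same holds with $L$ and $L'$ exchanged. Hence $\beta\le\max(q,4)$.

The lower bound $M_n\ge R_1^n$ follows from Lemma 4. The upper bound is trivial if $R_1=q$, and follows from (1) if $R_1=q-1$. The remaining case is $q=4$ and $R_1=2$. The form then has rank $2$, so it is an area form on the quotient of $Z$ by its radical. No three letters are collinear there, because no three are balanced. The observation gives $\beta(\Gamma)\le4$, and Theorem 4 applies.

(3) On $Z$, the form $\Gamma$ agrees with the form whose entries are $\alpha(a-b)$, where $\alpha(z)=\log\pi(z)-\log\pi(-z)$. The map $\pi\mapsto\alpha$ is analytic and is onto the odd functions on $\mathbb Z_q$.

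For $\alpha(z)=\sin(2\pi z/q)$ we obtain the area form of the regular $q$-gon. By the observation in (2), each pair $L,L'$ with $|L||L'|>q$ therefore imposes, through (11), a nontrivial linear equation on $\alpha$. So does the requirement that three given letters be balanced. Hence $\beta(\Gamma)\le q$ and $R_1=2$ for almost every $\pi$, and Theorem 4 gives the upper bound.

For the lower bound, note that
$$\Pr\big((z,-z)\,\big|\,(z',-z')\big)=\pi(z-z')\,\pi(z'-z)$$
is symmetric in $z$ and $z'$. The $q$ words $(z,-z)$ thus form a balanced set, and $M_n\ge q^{\lfloor n/2\rfloor}$ by Lemma 4. ∎

**Remark 2.** We do not know whether Theorem 2 needs the Diophantine condition. Channels with zero transition probabilities are not covered here, and we have not optimized $\varepsilon$.

## Appendix A. Theorems from [7], [10] and [11]

**Theorem A** (Regev and Stephens-Davidowitz [7]). *There is an absolute constant $C_0$ with the following property. If $\Lambda$ is a Euclidean lattice of rank at most $N$ and all its sublattices have determinant at least $1$, then*
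$$\sum_{y\in\Lambda}\exp\big(-C_0(\log N+2)^2|y|^2\big)\le\tfrac32 .$$

**Theorem B** (Mahler's transference theorem [10, Ch. VIII]). *For each $r$ there is $C_r>0$ with the following property. Let $\Lambda$ be a full lattice and $\mathcal K$ a symmetric convex body in an $r$-dimensional Euclidean space. If $\max_{v\in\mathcal K}k\cdot v\ge C_r$ for every nonzero $k$ in the dual lattice, then $\mathcal K$ contains $r$ linearly independent vectors of $\Lambda$.*

**Theorem C** (Baker and Feldman; see [11, Theorem 3.1]). *Let $\alpha_1,\dots,\alpha_K$ be positive real algebraic numbers. There is $\omega>0$ such that every nonzero sum $\sum_ik_i\log\alpha_i$ with integer $k_i$ has absolute value at least $(2+\max_i|k_i|)^{-\omega}$.*

## Appendix B. The four-words lemma

The following is a case of the four-words inequality of Ahlswede and Mörs [8] and Ahlswede, Cai and Zhang [9]. We include a proof.

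**Lemma 5.** *Let $P$ be block diagonal with $n$ blocks equal to $G$. If $P$ vanishes on $B\subset X^n$, then $|B|^2\le\beta(G)^n$.*

*Proof.* Let $\ell_j$ be the largest number of letters occurring in position $j$ among words of $B$ that agree before position $j$. Define $\ell'_j$ in the same way for words that agree after position $j$. Counting from either end gives $|B|\le\prod_j\ell_j$ and $|B|\le\prod_j\ell'_j$.

If $x,x'$ agree before position $j$ and $y,y'$ agree after it, only block $j$ contributes to $(x-x')^TP(y-y')$. The two sets of letters that attain $\ell_j$ and $\ell'_j$ therefore satisfy (11). So $\ell_j\ell'_j\le\beta(G)$ for every $j$, and multiplying gives the result. ∎
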